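# Efficient universality of physical neural networks with a fixed random scatterer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear optical system computes nonlinear functions when the data are written into the scatterer instead of the probe beam [1–5]. Such physical neural networks were recently shown to be universal, even when the scattering medium is random [6]. That result bounds neither the hardware nor the light required, leaving open whether an undesigned medium can compute efficiently. Here we prove that it can. With high probability, one random reciprocal medium facing $O(N^2\log N)$ static phase pixels can be set to reproduce every lossless reciprocal device with $N$ ports, exactly and without attenuation. The number of pixels and the time that light spends in the cavity are both optimal up to logarithmic factors. A single cavity therefore emulates every sufficiently small passive linear processor. It evaluates all neural networks of bounded depth with polynomial overhead, constant optical throughput and no digital weighting of the input. It also approximates smooth functions at the optimal rate, up to logarithms. In contrast, the earlier design with a partially reflective mirror needs exponentially many photons, whatever its size or medium, for a task that the new design performs with ten.

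---

Physical neural networks (PNNs) are useful only if they compute more cheaply than digital hardware. Structural nonlinearity is promising in this respect because it works at arbitrarily low optical power. The input modulates elements inside a linear medium, and multiple scattering makes the outgoing field a nonlinear function of that input [1–5].

Savinson et al. [6] gave this approach a mathematical basis. They characterized when sums $\sum_j c_j\sigma(\mathbf a_j\circ\mathbf x+\mathbf b_j)$ are universal. They verified their criterion for a cavity formed by a partially reflective mirror, a spatial light modulator (SLM) and almost any scattering medium, with the input copies optically separated. Their theorem is a density statement. It bounds neither the number of copies nor the coefficients $c_j$, which determine the probe energy. Moreover, the products $\mathbf a_j\circ\mathbf x$ are formed electronically, and each copy costs as many multiplications as a conventional neuron.

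Later work has examined the expressivity of such cavities numerically [7]. It has also derived error and photon budgets for diffractive processors, where synthesis of the required matrix is supported by parameter counting and simulation [8]. The underlying question is which operators a given disordered medium can be tuned to realize. Experiments and simulations indicate great flexibility [9,10]. Theory supplies necessary parameter counts [11] and upper bounds on fidelity [12], and sufficient counts are known for engineered interferometers [13]. To our knowledge, none has been proved for a random cavity.

Here we prove a sufficient count that is within one logarithm of the necessary one. We use it to design a PNN whose weights are all static phases, and we bound its size, loss tolerance and probe energy. We then show that no cavity with a mirror of fixed partial reflectivity has comparable guarantees.

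## Emulation theorem

Consider a lossless reciprocal medium with $M$ channels. Its scattering matrix $S$ is symmetric and unitary. We draw $S$ once from the circular orthogonal ensemble (COE), the standard model of a chaotic cavity, and never change it.

The first $N$ channels are *ports*. Each other channel ends on a *static pixel*, which returns the light with an adjustable phase $\phi_p$. With $Z=\operatorname{diag}(e^{i\phi_p})$, the scattering matrix seen from the ports is

$$\Phi=S_{11}+S_{12}(1-ZS_{22})^{-1}ZS_{21}. \tag{1}$$

In Supplementary Information Section S1 we prove the following. If

$$M\ge CN^2\log N, \tag{2}$$

then, with probability tending to one, **every symmetric unitary $N\times N$ matrix is realized by some pattern of phases**. The same medium serves all targets, and the equality is exact, with no loss factor.

The energy stored per unit incident flux is the *dwell time*, measured in round trips. It determines how much loss the cavity tolerates. At the threshold (2), our patterns have dwell time $O(N\log^3N)$. Section S2 shows that $N(N+1)/2$ static pixels and a dwell time of order $N/\log N$ are necessary.

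The proof uses the roughly $\sqrt{M/\log M}$ cavity resonances nearest the working frequency. Some combinations of these modes are invisible from the ports. By storing light in them, a weak perturbation of the modes can produce any response at the ports. This perturbation is not diagonal, so the SLM cannot apply it. However, the modes are randomly oriented relative to the pixels. We show that a diagonal perturbation can therefore imitate it while barely disturbing the rest of the spectrum. An iteration removes the remaining error.

## Free-space implementation

The theorem suggests three changes to the cavity of ref. [6].

1. The medium mixes all pixels, so no separation of the input copies is needed.
2. The mirror is highly reflective, except at a small fraction of open channels.
3. A small fraction of the pixels display the raw input as phases $\pm x_j$. The rest are static and hold the trained parameters.

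The probe enters through one open channel and the output is read at another.

A passive linear system in which the input sets $n$ reflection or transmission coefficients $z_j(\mathbf x)$ has an output

$$f(\mathbf x)=\alpha+\beta\,[1-Z(\mathbf x)\delta]^{-1}Z(\mathbf x)\gamma,\qquad \left\|\begin{pmatrix}\alpha&\beta\\ \gamma&\delta\end{pmatrix}\right\|\le1, \tag{3}$$

where $Z(\mathbf x)=\operatorname{diag}(z_j(\mathbf x))$. We call such a system a *linear processor*. It may be lossy, non-reciprocal and optimized for its task.

In Section S3 we show that a random cavity with $2n$ data pixels, displaying the same coefficients, and $O(n^2\log n)$ static pixels reproduces every output (3) exactly. Inverse-polynomial losses and phase errors are tolerated.

## Scaling

Section S4 gives two consequences. First, consider neural networks $g:[-1,1]^d\to[-1,1]$ of depth $L$ and fan-in $W$, with normalized weights and $B$-Lipschitz activations. One cavity with

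$$M=O\big((dn)^2\log(dn)\big),\qquad n=\big(CLWB^{L+1}/\epsilon\big)^{L+1}, \tag{4}$$

can be set to give $|2f-g|\le\epsilon$ for any of them. At fixed depth this is polynomial in all parameters, including the dimension. The output amplitude is half the network output, however large the system. An exponential dependence on depth is unavoidable with this encoding.

Second, let $d\ge2$ and $s>d/2$. Periodic functions with $s$ derivatives are approximated at constant throughput with error $O\big((M/\log M)^{-s/d}\big)$. Up to logarithms, no model with $M$ parameters of comparable precision does better. Only $O(\sqrt M)$ pixels change with the input.

## Probe energy

The highly reflective mirror is essential. Suppose that the whole mirror has amplitude reflectivity $\rho<1$, as in ref. [6]. A path that meets all $d$ input components then carries an exponentially small amplitude.

In Section S5 we show that detecting the parity of $d$ bits with a margin of one photon takes at least

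$$c_\rho\,\rho^{-d/2}/d \tag{5}$$

probe photons. For a lossless 50% mirror this grows as $2^{d/4}/d$. The bound allows any medium, number of copies, element-wise pre-processing, reference beam and temporal multiplexing. Our cavity achieves the same margin with polynomially many pixels and ten photons.

## Conclusion

A random medium with static phase control is as expressive as any designed linear medium, at nearly the cost set by parameter counting. This makes structural nonlinearity efficiently universal for networks of bounded depth.

The results concern a monochromatic steady state and an ideally chaotic medium. The constants are not optimized, the polynomial (4) is large, and the energy bounds count probe light only. It remains open whether the logarithm in (2) can be removed, and how much mixing a real medium must provide.

---

# Supplementary information

## S1. Universality of a random cavity

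### S1.1 Model and notation

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The pseudoinverse of $A$ is $A^+$. For a number or symmetric matrix, $A\asymp t$ means $ct\le A\le Ct$.

A COE matrix is $S=UU^T$ with $U$ Haar-distributed on $U(M)$. Its law is invariant under $S\mapsto T^TST$ for every fixed unitary $T$. In particular, we may write $S=O\operatorname{diag}(e^{i\theta_j})O^T$, with $O$ Haar-distributed on $SO(M)$ and independent of the eigenphases $\theta_j$.

**Definition S1.1.** Let $J:\mathbb C^N\to\mathbb C^M$ be the inclusion of the first $N$ coordinates. A pattern $(\phi_p)_{p>N}$ *realizes $\Phi$ with dwell time $\tau$* if for every $u\in\mathbb C^N$ there is a field $a\in\mathbb C^M$ with

$$J^Ta=u,\qquad J^TSa=\Phi u,\qquad a_p=e^{i\phi_p}(Sa)_p\ \ (p>N),\qquad |a|^2\le\tau|u|^2 .$$

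By conservation of energy, a field with zero input has zero output. Hence a pattern realizes at most one matrix, and this matrix is (1) whenever the inverse in (1) exists.

### S1.2 The emulation theorem

**Theorem S1.1.** *Let $S$ be a COE matrix of size $M$, and let $N\le c\sqrt{M/\log M}$. With probability at least $1-C\exp(-c\sqrt{M/\log M})$, every symmetric unitary $N\times N$ matrix is realized with dwell time $C\sqrt M\log^{5/2}M$ by a pattern satisfying $|\phi_p|\le CM^{-1/4}$.*

**Remark S1.1.** The target may be chosen after the medium is known. The required modulation depth tends to zero as the cavity grows.

**Remark S1.2.** The proof is constructive. Given $S$ and the target, the pattern is the limit of a geometrically convergent iteration, each step of which is a semidefinite feasibility problem.

### S1.3 Known results used in the proof

For a bounded subset $\mathcal A$ of a Euclidean space, let $w(\mathcal A)=\mathbb E\sup_{A\in\mathcal A}\langle \mathcal G,A\rangle$, where $\mathcal G$ is standard Gaussian.

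**Proposition S1.1** (ref. [14], Theorem 5.17; ref. [15], Sections 7.4 and 8.5–8.7).

(a) *If $F$ is $\Lambda$-Lipschitz on $SO(n)$ for the Frobenius norm, then $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-cnt^2/\Lambda^2}$.*

(b) *(Sudakov) $\mathcal A$ contains a $\delta$-net of size at most $\exp(Cw(\mathcal A)^2/\delta^2)$.*

(c) *(Talagrand) Let $0\in\mathcal A$, and let $X_A$ be a centered process, linear in $A$, with subgaussian norm at most $\Lambda|A|$. Then $\sup_{\mathcal A}|X_A|\le C\Lambda\,(w(\mathcal A)+t\operatorname{diam}\mathcal A)$ with probability at least $1-2e^{-t^2}$.*

(d) *(Chevet) If $\mathcal G$ has independent standard Gaussian entries, then $\mathbb E\|E\mathcal GE^T\|\le2\|E\|\|E\|_F$.*

**Proposition S1.2.**

(a) *(Dyson–Gunson [16]) Superpose the eigenphases of two independent COE matrices of size $M$ and keep every second point, choosing either class with equal probability. The result is distributed as the eigenphases of a Haar unitary matrix of size $M$.*

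(b) *(Szegő inequality [17]) For those eigenphases and every real Lipschitz function $h$ on the circle,*
$$\mathbb E\exp\sum_jh(\theta_j)\le\exp\Big(M\hat h_0+\sum_{m\ge1}m|\hat h_m|^2\Big).$$

### S1.4 Diagonal matrices in a random basis

The first lemma says that a diagonal matrix in a random basis can imitate any symmetric matrix, when both are viewed through a matrix of small effective rank. Its proof adapts two ideas from compressed sensing: lower bounds for rank-one measurements [18] and the quotient property [19].

**Lemma S1.1.** *Let $E$ be a fixed real matrix with $n$ columns, and let $O$ be Haar-distributed on $SO(n)$. With probability at least $1-Ce^{-cn}$, for every real symmetric $X$ there is a real diagonal $Y$ with*

$$\|Y\|\le C\|X\|_F,\qquad \|E(O^TYO-X)E^T\|\le C\,\frac{\|E\|\|E\|_F}{\sqrt n}\,\|X\|_F .$$

*Proof.* Normalize $\|E\|=1$ and put $s=\|E\|_F^2\ge1$. Let $o_p$ be the rows of $O$, and define the seminorm $\ell(A)=\sum_p|o_p^TAo_p|$. We will show that, for all symmetric $B$,

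$$\|E^TBE\|_F\le C\,\ell(E^TBE)+C\sqrt{s/n}\,\|B\|_* . \tag{S1}$$

The left side is the support function of $\{EXE^T:\|X\|_F\le1\}$. The right side is the support function of the compact convex set

$$\{EO^TYOE^T+D:\ Y\text{ diagonal},\ \|Y\|\le C,\ D=D^T,\ \|D\|\le C\sqrt{s/n}\}.$$

So (S1) says that the first set lies in the second, which is the lemma.

Write $A^\circ$ for the traceless part of $A$. Since $|\operatorname{tr}A|\le\ell(A)$, we have $\ell(A^\circ)\le2\ell(A)$ and $\|A\|_F\le\|A^\circ\|_F+\ell(A)$. By homogeneity, (S1) follows if $\ell\ge1/12$ on

$$\mathcal A=\{A=(E^TBE)^\circ:\ \|A\|_F=1,\ \|B\|_*\le\varepsilon\sqrt{n/s}\}$$

for some absolute $\varepsilon>0$. We may assume that $\mathcal A$ is nonempty. For $A\in\mathcal A$,

$$\langle\mathcal G,A\rangle=\langle E\mathcal GE^T,B\rangle-n^{-1}\operatorname{tr}\mathcal G\,\operatorname{tr}(E^TBE).$$

Proposition S1.1(d) then gives $w(\mathcal A)\le\varepsilon\sqrt{n/s}\,(2\sqrt s+1)\le3\varepsilon\sqrt n$.

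*A single matrix.* Fix $A\in\mathcal A$ and let $g$ be a standard Gaussian vector. Then $\mathbb E\ell(A)=\mathbb E|g^TAg|$. The second moment of $g^TAg$ is $2$ and the fourth is at most $60$, so Hölder's inequality gives $\mathbb E\ell(A)\ge1/3$. For any symmetric $A$ and rotations $O,O'$,

$$\sum_p|o_p^TAo_p-o_p'^TAo_p'|\le\sum_p|o_p-o_p'|\,(|Ao_p|+|Ao_p'|)\le2\|A\|_F\|O-O'\|_F. \tag{S2}$$

By Proposition S1.1(a), $\ell(A)\ge1/6$ with probability at least $1-2e^{-cn}$.

*A net.* By Proposition S1.1(b), $\mathcal A$ has a $\delta$-net of size at most $\exp(C\varepsilon^2n/\delta^2)$. If $\varepsilon/\delta$ is small enough, then $\ell\ge1/6$ on the whole net with probability at least $1-2e^{-cn}$.

*The remainder.* Let $\mathcal A'$ consist of the differences of elements of $\mathcal A$ with Frobenius norm at most $\delta$. Then $w(\mathcal A')\le6\varepsilon\sqrt n$. For fixed signs $\sigma_p$, the process $\sum_p\sigma_po_p^TAo_p$ is linear in $A$ and centered on traceless matrices. By (S2), its subgaussian norm is at most $C\|A\|_F/\sqrt n$. Apply Proposition S1.1(c) with $t=\sqrt{2n}$, and take a union bound over the $2^n$ sign choices. With probability at least $1-2e^{-n}$, we get $\ell\le C(\varepsilon+\delta)$ on $\mathcal A'$.

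Choose $\delta$ and then $\varepsilon$ small enough that this is at most $1/12$. The triangle inequality gives $\ell\ge1/12$ on $\mathcal A$. ∎

### S1.5 Resonances and their coupling to the ports

**Lemma S1.2.** *Let $\nu$ count the COE eigenphases in an arc $I$, and put $\mu=M|I|/2\pi$. For $t\ge0$, each of the events $\nu\ge\frac32\mu+t$ and $\nu\le\frac12\mu-t$ has probability at most $Ce^{-ct^2}$.*

*Proof.* Let $h$ be a trapezoidal function of height one with ramps of length $|I|/4$. For the first event, take its plateau to be $I$. If this does not fit on the circle, the event is empty. For the second event, take its support to be $I$. In both cases $|\hat h_m|\le C\min(|I|,m^{-2}|I|^{-1})$, so $\sum_{m\ge1} m|\hat h_m|^2\le C$.

Put $X=\sum_jh(\theta_j)-M\hat h_0$. Let $X'$ be an independent copy, and let $X''$ be the same statistic for the alternate points of the superposition. Since $h$ has total variation $2$, we have $|X+X'-2X''|\le2$. Proposition S1.2 gives

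$$(\mathbb Ee^{\lambda X})^2\le e^{2|\lambda|+C\lambda^2}\qquad(\lambda\in\mathbb R).$$

Chernoff's bound finishes the proof, because $M\hat h_0$ equals $\frac54\mu$ in the first case and $\frac34\mu$ in the second. ∎

Almost surely $S=(1+iK)(1-iK)^{-1}$, where $K$ is real symmetric with eigenvalues $\tan(\theta_j/2)$. Fix a small constant $\kappa\in(0,1)$, to be chosen in Step 4 below, and put

$$\Delta=\kappa/\sqrt{M\log M}.$$

Until that choice, all constants are independent of $\kappa$, and $M$ is large depending on $\kappa$. Smaller $M$ are covered by enlarging $C$ in the theorem.

Let the $k$ columns of $V$ be real orthonormal eigenvectors for the eigenvalues of $K$ in $[-\Delta,\Delta]$. Let $G$ equal zero on their span and $K^{-1}$ on its orthogonal complement. Thus

$$KG=1-VV^T,\qquad GV=0,\qquad\|G\|\le1/\Delta.$$

Put $P=J^TV$ and $\Gamma=J^TGJ$.

**Lemma S1.3.** *If $N\le cM\Delta$, then with probability at least $1-Ce^{-cM\Delta}$,*

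$$2N\le k\asymp M\Delta,\quad \operatorname{tr}|G|\le CM\log M,\quad PP^T\asymp\Delta,\quad J^TG^2J\asymp\Delta^{-1},\quad\|\Gamma\|\le C\log M .$$

*Proof.* Apply Lemma S1.2 to $O(\log M)$ arcs. With the required probability, $K$ has at least $cM\Delta$ eigenvalues in each of $[-\Delta,\Delta]$ and $(\Delta,2\Delta]$. It also has at most $CMt$ eigenvalues in $[-t,t]$, for every $t\ge\Delta$. Summing over dyadic intervals gives

$$k\asymp M\Delta,\qquad cM\le\operatorname{tr}|G|\le CM\log M,\qquad\operatorname{tr}G^2\asymp M/\Delta .$$

Hence each of $A=VV^T$, $|G|$, $G^2$ satisfies $\operatorname{tr}A/\|A\|\ge cM\Delta$.

Condition on the eigenvalues and fix a unit vector $u\in\mathbb R^N$. The quantity $|A^{1/2}Ju|$ is a $\|A\|^{1/2}$-Lipschitz function of the eigenvector matrix, with mean square $\operatorname{tr}A/M$. Its square is therefore within $\operatorname{tr}A/(4M)$ of that value, except with probability $Ce^{-cM\Delta}$. A union bound over a $\frac14$-net of at most $9^N$ unit vectors gives

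$$\big\|J^TAJ-\operatorname{tr}A/M\big\|\le\operatorname{tr}A/(2M).$$

All claims follow, using $\|\Gamma\|\le\|J^T|G|J\|$ for the last. ∎

### S1.6 Proof of the emulation theorem

*Proof of Theorem S1.1.* Let $O$ be a Haar rotation of the $M-N$ static coordinates, independent of $S$. Since $OSO^T$ is again a COE matrix, it suffices to treat that medium. Condition on a matrix $S$ that satisfies Lemma S1.3. Call $Y$ *admissible* if $Y=O^T\operatorname{diag}(y)O$, where $y$ is real and vanishes on the ports.

**Step 1: a real formulation.** Write the target as $\Phi=e^{iB}$ with $B$ real symmetric. Put $\Xi=\cos(B/2)$ and $H=-\sin(B/2)$. Then $\Xi+iH$ is unitary and $\Phi(\Xi+iH)=\Xi-iH$.

We will find an admissible $Y$ with $\|Y\|\le CM^{-1/4}$ such that, for every $t\in\mathbb C^N$, some $\xi\in\mathbb C^M$ satisfies

$$(K+Y)\xi=-JHt,\qquad J^T\xi=\Xi t,\qquad|\xi|\le C\Delta^{-1/2}(\log M)\,|t|. \tag{S3}$$

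This suffices. The medium maps $O(1-iK)\xi$ to $O(1+iK)\xi$, and (S3) gives

$$O(1\mp iK)\xi=(1\pm i\operatorname{diag}y)\,O\xi\pm iJHt .$$

At the ports, the input is $(\Xi+iH)t$ and the output is $(\Xi-iH)t$. At a static pixel, the incoming field is $(1+iy_p)/(1-iy_p)$ times the outgoing field. So the pattern $\phi_p=2\arctan y_p$ realizes $\Phi$ with dwell time $C\Delta^{-1}\log^2M$, as claimed.

**Step 2: an ideal perturbation of the resonant modes.** Since $k\ge2N$, there is an isometry $A_0:\mathbb R^N\to\ker P$. Its range consists of modes that vanish at the ports. Define

$$A=P^+(\Xi+\Gamma H)+\Delta^{-1/2}A_0,\qquad D=-P^TH .$$

The two terms of $A$ have orthogonal ranges. Hence $A$ is injective, and Lemma S1.3 gives

$$\|A^+\|\le\Delta^{1/2},\qquad\|A\|\le C\Delta^{-1/2}\log M,\qquad\|D\|\le C\Delta^{1/2}.$$

Moreover, $A^TD=-\Xi H-H\Gamma H$ is symmetric. It follows that

$$F=DA^++(DA^+)^T-(A^+)^TA^TDA^+$$

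is symmetric. Since $A^+A=1$ and $(A^+)^TA^T$ is an orthogonal projection,

$$FA=-P^TH,\qquad PA=\Xi+\Gamma H,\qquad\|F\|\le3\|D\|\|A^+\|\le C\Delta. \tag{S4}$$

Let $Z_0=\Delta^{-1}(F-V^TKV)\oplus0_N$. This symmetric matrix has size $k+N$ and norm at most $C$.

**Step 3: first-order control.** Put

$$Q=[\,V,\ \Delta^{1/2}GJ\,],\qquad R=\Delta^{1/2}|G|^{1/2},\qquad E=[\,Q,\ R\,]^T .$$

By Lemma S1.3, the matrix $Q^TQ=1\oplus\Delta J^TG^2J$ satisfies $Q^TQ\asymp1$. The same lemma gives

$$\|E\|\le C,\qquad\|E\|_F^2\le Ck\log M,\qquad\|J^TQ\|\le C\Delta^{1/2}\log M.$$

Let $\Pi=1-JJ^T$. Assume that the conclusion of Lemma S1.1 holds for $O$ and the restriction of $E$ to the static coordinates. This event does not depend on the target.

Given a symmetric $Z$ of size $k+N$, put $X=\Delta(Q^+)^TZQ^+$. Then $Q^TXQ=\Delta Z$, and

$$\|X\|\le C\Delta\|Z\|,\qquad \|X\|_F\le C\Delta\sqrt k\,\|Z\|,\qquad\|X-\Pi X\Pi\|\le C\Delta^{3/2}(\log M)\|Z\| .$$

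Applying Lemma S1.1 to $\Pi X\Pi$ gives an admissible $Y[Z]$ with $\|Y[Z]\|\le C\Delta\sqrt k\,\|Z\|$ and

$$\|E(Y[Z]-X)E^T\|\le C\Big(k\sqrt{\tfrac{\log M}{M}}+\Delta^{1/2}\log M\Big)\Delta\|Z\|\le C\kappa\Delta\|Z\| .$$

For any $Y$, write

$$Y_{11}=Q^TYQ/\Delta,\qquad Y_{21}=RYQ/\Delta,\qquad Y_{22}=RYR/\Delta .$$

There is thus an absolute constant $C_1\ge\max(1,\|Z_0\|)$ such that, with $\varepsilon=C_1\kappa$,

$$\|Y[Z]_{11}-Z\|\le\varepsilon\|Z\|,\qquad\|Y[Z]_{21}\|,\ \|Y[Z]_{22}\|\le C_1\|Z\|. \tag{S5}$$

For $Z=Z_0$, the range of $X$ lies in that of $V$, so $RX=0$. In this case the last two norms in (S5) are at most $\varepsilon\|Z_0\|$.

**Step 4: exact control.** Let $\Sigma$ be the symmetric involution that equals the sign of $G$ on its range and $1$ on its kernel. Then $G=R\Sigma R/\Delta$. For $\|Y_{22}\|\le\frac12$, define

$$\mathcal F(Y)=Y_{11}-q(Y),\qquad q(Y)=Y_{21}^T(\Sigma+Y_{22})^{-1}Y_{21}.$$

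We solve $\mathcal F(Y)=Z_0$ by the iteration

$$Y^{(1)}=Y[Z_0],\qquad Z_j=Z_0-\mathcal F(Y^{(j)}),\qquad Y^{(j+1)}=Y^{(j)}+Y[Z_j].$$

Put $\delta=5C_1^2\varepsilon$, and choose $\kappa$ so that $\varepsilon+6C_1\delta\le\frac12$. In the region $\|Y_{21}\|,\|Y_{22}\|\le\delta$, the inverse in $q$ has norm at most $2$. There $q$ is $6\delta$-Lipschitz with respect to the larger of the norms of these two blocks.

The first iterate lies in this region, and $\|Z_1\|\le C_1\varepsilon+2(C_1\varepsilon)^2\le2C_1\varepsilon$. We have

$$Z_{j+1}=Z_j-Y[Z_j]_{11}+q(Y^{(j+1)})-q(Y^{(j)}).$$

While the iterates stay in the region, (S5) therefore gives

$$\|Z_{j+1}\|\le(\varepsilon+6C_1\delta)\|Z_j\|\le\tfrac12\|Z_j\|.$$

By induction they do stay there, since both blocks are bounded by $C_1\varepsilon+4C_1^2\varepsilon\le\delta$. The iterates converge to an admissible $Y$ with

$$\mathcal F(Y)=Z_0,\qquad\|Y\|\le C\Delta\sqrt k\le CM^{-1/4}.$$

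**Step 5: the field.** Define $G_Y=R(\Sigma+Y_{22})^{-1}R/\Delta$ and $\mathcal T=Y-YG_YY$. Direct multiplication gives $G_Y=G-GYG_Y$. Hence

$$G_YY=G\mathcal T,\qquad Q^T\mathcal TQ=\Delta\mathcal F(Y)=(F-V^TKV)\oplus0_N. \tag{S6}$$

Given $t\in\mathbb C^N$, put

$$v=(At,\,-\Delta^{-1/2}Ht),\qquad\xi_0=Qv=VAt-GJHt,\qquad\xi=\xi_0-G_YY\xi_0 .$$

Then $Y\xi=\mathcal T\xi_0$ and $\xi=\xi_0-G\mathcal T\xi_0$. By (S6),

$$V^T\mathcal T\xi_0=(F-V^TKV)At,\qquad J^TG\mathcal T\xi_0=0.$$

Using $KG=1-VV^T$ and (S4), we obtain

$$(K+Y)\xi=K\xi_0+VV^T\mathcal T\xi_0=V(FA+P^TH)t-JHt=-JHt,$$

$$J^T\xi=J^T\xi_0=(PA-\Gamma H)t=\Xi t .$$

Finally, $\xi=Qv-R(\Sigma+Y_{22})^{-1}Y_{21}v$, so $|\xi|\le C|v|\le C\Delta^{-1/2}(\log M)|t|$. This proves (S3). ∎

## S2. Optimality of the pixel count and the dwell time

**Theorem S2.1.**

(a) *If a lossless medium realizes every symmetric unitary $N\times N$ matrix, then $M-N\ge N(N+1)/2$.*

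(b) *Let $S$ be a COE matrix, and let $M\ge\max(N^2,C)$. With probability at least $1-e^{-M}$, no pattern realizes any symmetric unitary matrix with dwell time below $cN/\log M$.*

*Proof.* (a) This is the usual parameter count [11]. The realized matrix is a semialgebraic function of the $M-N$ unimodular pixel factors. Its image therefore has dimension at most $M-N$. The symmetric unitary matrices have dimension $N(N+1)/2$.

(b) Take an $M^{-2}$-net, in operator norm, of the block-diagonal group $U(N)\times U(1)^{M-N}$. It can be chosen with at most $e^{CM\log M}$ elements. For a net point $T$, the matrix $U=T^TST$ has the COE law. Let $\mathcal P_T$ be its spectral projection for the arc $|\theta|\le1/M$.

By Lemma S1.2, the rank of $\mathcal P_T$ is at most $C_2\sqrt{M\log M}$, except with probability $Ce^{-cC_2^2M\log M}$. Condition on such eigenphases. Then $\|J^T\mathcal P_T\|_F$ is a 1-Lipschitz function of the eigenvector matrix, with mean square

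$$N\operatorname{rank}(\mathcal P_T)/M\le C_2\sqrt{\log M}.$$

Choose $C_2$ and then $C_3$ large. Proposition S1.1(a) and a union bound show that, with probability at least $1-e^{-M}$,

$$\|J^T\mathcal P_T\|_F^2\le C_3\log M\quad\text{for every net point }T. \tag{S7}$$

Suppose that a pattern realizes $\Phi$ with dwell time $\tau$. We may assume $\tau\le N$. The fields of least norm in Definition S1.1 depend linearly on the input, so they form an $N$-dimensional space. Write $\Phi^{-1}\oplus\operatorname{diag}(e^{i\phi_p})=T_0T_0^T$ with $T_0$ in the group. For each such field $a$, the vector $v=T_0^{-1}a$ satisfies

$$T_0^TST_0v=v,\qquad|J^Tv|\ge|v|/\sqrt\tau.$$

For the net point $T$ nearest to $T_0$, we get $|(U-1)v|\le2M^{-2}|v|$, and hence $|v-\mathcal P_Tv|\le4|v|/M$. Thus $|J^T\mathcal P_Tv|\ge|v|/(2\sqrt\tau)$ on an $N$-dimensional space. This gives $\|J^T\mathcal P_T\|_F^2\ge N/(4\tau)$, and (S7) completes the proof. ∎

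## S3. Emulation of linear processors

Fix encodings $z_1(\mathbf x),\dots,z_n(\mathbf x)$ of modulus at most one. The processor (3) *computes $f$ with load $\Lambda$* if, for every $\mathbf x$, some $\psi\in\mathbb C^n$ satisfies

$$\psi=Z(\mathbf x)(\gamma+\delta\psi),\qquad f(\mathbf x)=\alpha+\beta\psi,\qquad1+|\psi|^2\le\Lambda .$$

We use $N=4(n+1)$ ports, divided into equally many *left* and *right* ports, each numbered $0,\dots,2n+1$. For $1\le j\le n$, both ports numbered $j$ end on data pixels with reflection coefficient $z_j(\mathbf x)$. The other ports are open. A unit probe enters left port $0$, and the output is read at right port $0$. This layout does not depend on $\alpha,\beta,\gamma,\delta$.

**Theorem S3.1.** *Suppose that the medium realizes every symmetric unitary $N\times N$ matrix with dwell time $\tau$. If a processor with the given encodings computes $f$ with load $\Lambda$, then some static pattern makes the cavity output equal to $f(\mathbf x)$ for all $\mathbf x$.*

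*Let $0<\eta<1$. Suppose that each pixel factor $z_p$, static or not, is replaced by $z_p'$ with $|z_p'|\le1-\eta$ and $|z_p'-z_p|\le2\eta$. Then the output changes by at most $2\sqrt{\eta\tau\Lambda}$.*

**Remark S3.1.** The second statement covers an amplitude loss $\eta$ per round trip together with phase errors up to $\eta$. If $\tau$, $\Lambda$ and the inverse accuracy are polynomial in $M$, then $O(\log M)$ bits per pixel suffice.

*Proof of Theorem S3.1.* The contraction in (3) is the upper left block of a unitary matrix $U$ of size $2(n+1)$. Let $\mathcal B$ act as the identity on the open ports, and as

$$B=\frac1{\sqrt2}\begin{pmatrix}1&i\\1&-i\end{pmatrix},\qquad\text{with}\quad BB^T=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

on each pair of data ports. Choose a pattern that realizes the symmetric unitary matrix

$$\Phi=\mathcal B^T\Phi_0\mathcal B,\qquad\Phi_0=\begin{pmatrix}0&U^T\\U&0\end{pmatrix}.$$

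In terms of $u_0=\mathcal Bu$, the condition at the $j$th data pair reads $(u_0)_j=z_jBB^T(\Phi_0u_0)_j$. So each port of the pair receives $z_j$ times the output of the other.

Take $u_0=(1,\psi,0)$ on the left and $u_0=0$ on the right. The left outputs vanish, and the right outputs begin with $(\alpha+\beta\psi,\ \gamma+\delta\psi)$. All conditions hold, and the output is $f(\mathbf x)$. The full field satisfies $|a|^2\le\tau\Lambda$. As in Section S1.1, the output is unique.

For the second statement, the lossy cavity has a unique steady state $a'$. Put $e=a'-a$, and use subscripts $\mathrm o$ and $\mathrm c$ for open and closed channels. Then $e_{\mathrm o}=0$, and $e_p=z_p'(Se)_p+(z_p'-z_p)(Sa)_p$ on closed channels. By convexity of the square,

$$|e|^2\le\big((1-\eta)|(Se)_{\mathrm c}|+2\eta|a|\big)^2\le(1-\eta)|(Se)_{\mathrm c}|^2+4\eta|a|^2 .$$

Since $S$ is unitary, $|(Se)_{\mathrm o}|^2=|e|^2-|(Se)_{\mathrm c}|^2\le4\eta\tau\Lambda$. ∎

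## S4. Neural networks and smooth functions

### S4.1 Interferometers

An *interferometer of size $n$* is a product of constant unitary matrices and $n$ modulators, each multiplying one mode by some $e^{\pm ix_j}$. It *represents* its $(1,1)$ entry. Any passive feed-forward network with $n$ such modulators has this form after modes are added for the discarded light.

Cutting an interferometer at its modulators leaves a fixed lossless network. Restricting that network to the input, the output and the cut ends gives a processor (3). Each modulator carries at most the input power, so the load is at most $n+1$.

Provide $n$ data pairs for each of the $2d$ signals $e^{\pm ix_j}$. Unused pairs are disconnected by zero rows and columns in (3). Theorems S1.1 and S3.1 then give the following.

**Corollary S4.1.** *Let $M\ge C(dn)^2\log(2dn)$. With the probability in Theorem S1.1, one cavity with a fixed layout of $4dn$ data pixels can be set to output any function represented by an interferometer of size at most $n$.*

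### S4.2 Networks of bounded depth

We consider networks with $L$ layers, input $\mathbf x\in[-1,1]^d$ and one output. Each unit computes $\varphi(\mathbf w\cdot\mathbf h+b)$ from at most $W$ values $\mathbf h$ of the preceding layer. Here $\|\mathbf w\|_1+|b|\le1$. The function $\varphi:[-1,1]\to[-1,1]$ is $B$-Lipschitz, with $B\ge1$, and may depend on the unit.

This includes ReLU networks with output in $[-1,1]$. If their weight rows, with bias, have $\ell^1$ norm at most $A\ge1$, rescaling the layers gives the above form with $B=A^L$.

**Theorem S4.1.** *For every such network $g$ and every $0<\epsilon<1$, an interferometer of size at most $(CLWB^{L+1}/\epsilon)^{L+1}$ represents a function $f$ with $\sup|2f-g|\le\epsilon$. Hence one random cavity of size (4) approximates all these networks.*

The construction applies quantum signal processing [20] layer by layer, as has been done for quantum circuits [21].

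*Proof.* We use two closure rules.

(i) If $f_j$ is represented with size $n_j$ and $\sum|w_j|+|b|\le1$, then $\sum w_jf_j+b$ is represented with size $\sum n_j$. To see this, place the interferometers in parallel between two beam splitters.

(ii) Let $f$ be real and represented with size $n$. Let $p$ be a real polynomial of degree $D$ with $|p|\le1$ on $[-1,1]$. Then $p(f)/2$ is represented with size at most $4Dn$.

For (ii) we use Corollary 18 of ref. [20]. Suppose that $f$ is the $(1,1)$ entry of a unitary $U$, and that $p$ is also even or odd. That result expresses $p(f)$ as the mean of the $(1,1)$ entries of two products. Each has at most $D$ factors $U^{\pm1}$, interlaced with diagonal unitaries that depend only on $p$. The inverse of an interferometer has the same size. Applying this to the even and odd parts of a general $p$, and then using (i), proves (ii).

By Jackson's theorem, a $\Lambda$-Lipschitz map of $[-1,1]$ into itself is within $\delta$ of a polynomial of degree at most $C\Lambda/\delta$ that is bounded by one.

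We now show inductively that each value $h$ in layer $l$ has an approximation $\tilde h\in[-1,1]$, with error at most $e_l$, such that $\tilde h/2$ is represented with size at most $n_l$.

For the inputs, (i) represents $\sin x_j$ with size two. Apply (ii) to an approximation of the arcsine, continued by constants outside $[-\sin1,\sin1]$. This function is 2-Lipschitz, so we obtain $e_0=\delta$ and $n_0\le C/\delta$.

For a later unit, (i) represents $(\mathbf w\cdot\tilde{\mathbf h}+b)/2$. Apply (ii) to an approximation of $t\mapsto\varphi(2t)$, continued by constants outside $[-\frac12,\frac12]$. This gives

$$e_l\le Be_{l-1}+\delta,\qquad n_l\le(CBW/\delta)\,n_{l-1}.$$

The choice $\delta=\epsilon/((L+1)B^L)$ proves the theorem. ∎

**Remark S4.1.** Exponential growth with depth is necessary, by Telgarsky's oscillation argument [22]. Take $d=1$ and a cavity with nonzero loss at every pixel and $n$ data pixels displaying $e^{\pm ix}$. By Cramer's rule, $\operatorname{Re}f$ has the sign of a trigonometric polynomial of degree at most $n$. It therefore changes sign at most $2n$ times on $[-1,1]$. The $L$-fold iterate $g$ of $1-2|x|$ alternates between $\pm1$ at $2^L+1$ points. So $\sup|2f-g|<1$ forces $n\ge2^{L-1}$.

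### S4.3 Smooth functions

In this subsection, constants may depend on $s$ and $d$.

**Theorem S4.2.** *Let $d\ge2$, let $s>d/2$ be an integer, and let $M$ be large. With the probability in Theorem S1.1, one cavity with $O(\sqrt{M/\log M})$ data pixels has the following property. For every $g$ in the unit ball of $C^s(\mathbb T^d)$, some pattern gives*

$$\sup|C_0f-g|\le C(M/\log M)^{-s/d},$$

*where $C_0$ depends only on $s$ and $d$.*

*Proof.* By the Cauchy–Schwarz inequality, $\sum|\hat g|\le C_0$. A de la Vallée Poussin mean $g_m$ has frequencies in $[-m,m]^d$, coefficients no larger than those of $g$, and error at most $Cm^{-s}$. We will represent $g_m/C_0$ with size $Cm^{d/2}$. Corollary S4.1 then allows $m\asymp(M/\log M)^{1/d}$, which proves the theorem.

We split the frequencies as in ref. [23]. We need connected sets $\mathcal A,\mathcal B\subset\mathbb Z^d$ that contain $0$, have $O(m^{d/2})$ points, and whose sum covers the frequencies.

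- For even $d$, take the cubes of radius $m$ in the first and last $d/2$ coordinates.
- For odd $d\ge3$, put $q=\lceil\sqrt m\,\rceil$ and let $\alpha',\beta'$ range over the cube of radius $m$ in $(d-1)/2$ dimensions. Let $\mathcal A$ consist of the points $(\alpha',jq,0)$ with $|jq|\le m$ and the points $(0,j,0)$ with $|j|\le m$. Let $\mathcal B$ consist of the points $(0,j,\beta')$ with $|j|\le q$.

Assign each frequency to one pair $(\alpha,\beta)\in\mathcal A\times\mathcal B$. Then

$$g_m/C_0=\sum c_{\alpha\beta}e^{i(\alpha+\beta)\cdot\mathbf x},\qquad\sum|c_{\alpha\beta}|\le1.$$

Put $u_\alpha^2=\sum_\beta|c_{\alpha\beta}|$ and $v_\beta^2=\sum_\alpha|c_{\alpha\beta}|$. The vectors $u,v$ have norm at most one. By the Cauchy–Schwarz inequality, the matrix with entries $c_{\alpha\beta}/(u_\alpha v_\beta)$, where $0/0=0$, is a contraction.

Take a spanning tree of $\mathcal A$ rooted at $0$, with a beam splitter at each vertex and a modulator on each edge. It prepares the amplitudes $u_\alpha e^{i\alpha\cdot\mathbf x}$. Apply the contraction, and collect the light through the corresponding tree for $\mathcal B$ and $v$, run in reverse. The output is $g_m/C_0$, and the size is less than $|\mathcal A|+|\mathcal B|$. ∎

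**Remark S4.2.** The unit ball of $C^s(\mathbb T^d)$ has $\epsilon$-entropy of order $\epsilon^{-d/s}$ [24]. Any model with $M$ parameters of $O(\log M)$ bits therefore has worst-case error at least $c(M\log M)^{-s/d}$.

## S5. Probe energy with a partially reflective mirror

Let the mirror have outer reflection coefficient $r_0$, inner reflection coefficient $r_1$ and transmission coefficient $t$. Assume $|r_0|,|t|\le1$ and $|r_1|\le\rho$, where $0<\rho<1$. The encoding block of ref. [6] has the response

$$\mathbf M(\mathbf x)=r_0+t^2\sum_{j\ge1}r_1^{\,j-1}\big(T(\mathbf x)ST(\mathbf x)\big)^j .$$

We allow any contraction $S$ of any size. Each entry of the diagonal matrix $T$ may be any function of one input component, with modulus at most one.

In time slot $l$, a probe $E_l$ and a reference beam $E_l'$ produce the field $w_l(\mathbf x)=(\mathbf M_l(\mathbf x)E_l,\ E_l')$. All parameters may vary between slots. The readout is

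$$I(\mathbf x)=\sum_l\langle w_l(\mathbf x),A_lw_l(\mathbf x)\rangle,\qquad A_l=A_l^*,\quad\|A_l\|\le1 .$$

This covers passive optics followed by any combination of mean detector counts with weights in $[-1,1]$. The number of photons supplied is $\mathcal E=\sum_l(|E_l|^2+|E_l'|^2)$. The sums may be replaced by time integrals.

**Theorem S5.1.** *Let $\chi(\mathbf x)=x_1\cdots x_d$. Suppose that, for some threshold $I_0$, we have $\chi(\mathbf x)(I(\mathbf x)-I_0)\ge1$ on $\{-1,1\}^d$. Then $\mathcal E\ge c_\rho\,\rho^{-d/2}/d$, where $c_\rho>0$ depends only on $\rho$.*

*Proof.* We use the polynomial method of Beals et al. [25]. Expand $w_l=\sum_{j\ge0}w_{l,j}$ by the number of round trips. On $\{-1,1\}^d$, the vector $w_{l,j}$ is a polynomial of degree at most $2j$, and

$$|w_{l,j}|\le\rho^{\,j-1}\big(|E_l|^2+|E_l'|^2\big)^{1/2}.$$

Polynomials of degree less than $d$ are orthogonal to $\chi$. Averaging over the cube therefore gives

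$$1\le\mathbb E_{\mathbf x}[\chi I]\le\mathcal E\sum_{j+j'\ge d/2}\rho^{\,j+j'-2}\le C_\rho\,d\,\rho^{d/2}\,\mathcal E .\qquad∎$$

**Remark S5.1.** On the cube, $(1+\chi)/2$ is a single unit with weights $1/d$ and the $d$-Lipschitz activation $\cos^2(\pi d(1-t)/4)$. Apply Theorem S4.1 with $\epsilon=1/20$. A random cavity of size polynomial in $d$ then transmits more than $22\%$ of the probe when $\chi=1$, and less than $0.1\%$ otherwise. Ten photons give the margin in Theorem S5.1.

## References

1. Y. Eliezer, U. Rührmair, N. Wisiol, S. Bittner and H. Cao, Tunable nonlinear optical mapping in a multiple-scattering cavity, *Proc. Natl. Acad. Sci. USA* **120**, e2305027120 (2023).
2. A. Momeni et al., Backpropagation-free training of deep physical neural networks, *Science* **382**, 1297 (2023).
3. C. C. Wanjura and F. Marquardt, Fully nonlinear neuromorphic computing with linear wave scattering, *Nat. Phys.* **20**, 1434 (2024).
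4. F. Xia et al., Nonlinear optical encoding enabled by recurrent linear scattering, *Nat. Photon.* **18**, 1067 (2024).
5. M. Yildirim et al., Nonlinear processing with linear optics, *Nat. Photon.* **18**, 1076 (2024).
6. B. Savinson, D. J. Norris, S. Mishra and S. Lanthaler, Universality of physical neural networks with multivariate nonlinearity, arXiv:2509.05420 (2025).
7. C. Hammami et al., Expressivity of programmable-metasurface-based physical neural networks: encoding non-linearity, structural non-linearity, and depth, arXiv:2603.13602 (2026).
8. M. S. S. Rahman, C.-Y. Shen and A. Ozcan, Universal function approximation via diffractive optical processors: physical limits, error bounds, and learnability, arXiv:2608.04582 (2026).
9. P. del Hougne and G. Lerosey, Leveraging chaos for wave-based analog computation, *Phys. Rev. X* **8**, 041037 (2018).
10. Coherent control of wave scattering via minimal-parameter tuning of complex spectra, arXiv:2510.13035 (2025).
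11. D. A. B. Miller, How complicated must an optical component be?, *J. Opt. Soc. Am. A* **30**, 238 (2013).
12. P. del Hougne, Electromagnetic bounds on realizing targeted MIMO transfer functions in real-world systems with wave-domain programmability, arXiv:2602.14152 (2026).
13. M. Reck, A. Zeilinger, H. J. Bernstein and P. Bertani, Experimental realization of any discrete unitary operator, *Phys. Rev. Lett.* **73**, 58 (1994).
14. E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge University Press, 2019).
15. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
16. F. J. Dyson, *J. Math. Phys.* **3**, 166 (1962); J. Gunson, *J. Math. Phys.* **3**, 752 (1962).
17. K. Johansson, On random matrices from the compact classical groups, *Ann. Math.* **145**, 519 (1997).
18. R. Kueng, H. Rauhut and U. Terstiege, Low rank matrix recovery from rank one measurements, *Appl. Comput. Harmon. Anal.* **42**, 88 (2017).
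19. P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, *Found. Comput. Math.* **10**, 1 (2010).
20. A. Gilyén, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond, arXiv:1806.01838 (2018).
21. P. Ivashkov et al., QKAN: quantum Kolmogorov–Arnold networks, arXiv:2410.04435 (2024).
22. M. Telgarsky, Neural networks and rational functions, *Proc. ICML* (2017).
23. A. Boralevi, J. van Doornmalen, J. Draisma, M. E. Hochstenbach and B. Plestenjak, Uniform determinantal representations, *SIAM J. Appl. Algebra Geom.* **1**, 415 (2017).
24. A. N. Kolmogorov and V. M. Tikhomirov, $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces, *Uspekhi Mat. Nauk* **14**(2), 3 (1959).
25. R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, Quantum lower bounds by polynomials, *J. ACM* **48**, 778 (2001).
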